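# An entropic Berry–Esseen bound for Langevin sampling with skewed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The skewed Euler–Maruyama scheme of Yokoi and Sato drives Langevin sampling with noise of which only the mean and variance are prescribed. We determine what this freedom costs in relative entropy. For every convex $L$-smooth potential on $\mathbb R^D$, stepsize $\epsilon$, and noise with i.i.d. components distributed as $z$, the bias is at most $64D\,\mathbb E[z^2\min(1,\epsilon Lz^2)]$, provided the expectation is at most $1/4$. In particular it is at most $64\,\mathbb E[z^4]\,\epsilon LD$, which is sharp up to the constant. No strong convexity, mixing rate or third derivative enters. The output is jittered once, at the scale of one step. If the noise has an absolutely continuous component, the bound holds without jitter, with a noise-dependent constant.

## 1 Introduction

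Viewing stochastic gradient descent (SGD) as a sampler requires a theory of Langevin iterations whose noise is not Gaussian. Yokoi and Sato (2019) proposed the skewed Euler–Maruyama (EM) scheme for this purpose and proved weak order $0.5$ on a fixed time interval. They then used it for Bayesian sampling, where the time is unbounded and the dependence on the dimension and the target matters.

With Gaussian noise, a single guarantee covers all smooth log-concave targets: the Kullback–Leibler (KL) bias is at most $\epsilon LD$, however slowly the chain mixes (Durmus et al., 2019). We ask whether this is a property of Gaussian noise or only of its first two moments. A step-by-step comparison cannot decide this. It loses $\sqrt\epsilon$ per unit time, and a convex potential can have an arbitrarily long mixing time.

We show that two moments suffice. A gradient step removes at most about $\epsilon LD$ of entropy, so in the long run the noise cannot add more than that. A distribution that gains so little entropy is nearly invariant under shifts by the noise, and on such a distribution any noise acts almost like the heat flow. We know of no earlier bound for non-Gaussian noise that is uniform over smooth log-concave targets.

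**Table 1: Guarantees for Langevin iterations**

| | Driving noise | Potential | Guarantee |
|---|---|---|---|
| Durmus et al. (2019) | Gaussian | Convex | KL bias $\epsilon LD$ |
| Yokoi and Sato (2019) | Non-Gaussian | Smooth | Weak error, fixed time |
| Cheng et al. (2019, 2020) | Non-Gaussian | Strongly convex, at least outside a ball | Wasserstein error, depending on the contraction rate |
| This paper | Non-Gaussian | Convex | KL bias $64\,\mathbb E[z^4]\epsilon LD$ |

The paper contributes the following.

- Section 2 isolates the entropy gain of the noise and shows that it is small on average.
- Section 3 gives KL bounds at finite time and at stationarity, with lower bounds. The finite-time bounds allow stochastic gradients.
- Section 4 deduces a Gibbs approximation for constant-stepsize SGD on smooth convex losses.

## 2 Skewed EM scheme and entropy

In this section we fix the setting, recall the known guarantees, and introduce the quantity that drives our analysis. We write $H$ for differential entropy and $W_2$ for the quadratic Wasserstein distance. Inside these and inside KL, a random vector stands for its law.

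Consider the iteration
$$\theta_{k+1}=\theta_k-\epsilon\,g(\theta_k,\omega_k)+\sqrt{2\epsilon}\,\xi_k, \tag{1}$$
where $\theta_0$, the i.i.d. sequence $(\omega_k)$ and the i.i.d. sequence $(\xi_k)$ are independent.

**Assumption 1.** The target is a probability density $\pi\propto e^{-U}$ on $\mathbb R^D$, where $U$ is convex and $\nabla U$ is $L$-Lipschitz. Each $g(\cdot,\omega)$ is $L$-Lipschitz, and for all $\theta$,
$$\mathbb E\,g(\theta,\omega)=\nabla U(\theta),\qquad \mathbb E\|g(\theta,\omega)-\nabla U(\theta)\|^2\le\sigma^2 .$$

**Assumption 2.** The components of $\xi_k$ are independent copies of a variable $z$ with $\mathbb Ez=0$ and $\mathbb Ez^2=1$.

Put
$$\eta=\epsilon L,\qquad \lambda=\mathbb E[z^2\min(1,\eta z^2)],\qquad b=\sqrt{\lambda/\eta},\qquad \mu_p=\mathbb Ez^p .$$
Then $\lambda\le\mu_4\eta$. Even if $\mu_4=\infty$, dominated convergence gives $\lambda\to0$ as $\eta\to0$.

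**Assumption 3.** The stepsize is small enough that $\lambda\le1/4$.

This implies $b\ge1$ and $\eta\le1/4$ (Appendix A).

### 2.1 Review: Gaussian noise

Let $\bar\theta_K$ be an iterate chosen uniformly from $\theta_1,\dots,\theta_K$. For Gaussian $z$ and exact gradients, Durmus et al. (2019, Theorem 6) proved
$$\mathrm{KL}(\bar\theta_K\|\pi)\le\frac{W_2^2(\theta_0,\pi)}{2K\epsilon}+\epsilon LD. \tag{2}$$
Their proof uses the fact that adding Gaussian noise follows the Wasserstein gradient flow of entropy. Other noise does not follow this flow.

### 2.2 Review: skewed noise

Yokoi and Sato (2019, Theorem 1) compare the scheme with its diffusion on a fixed time interval. They obtain an error $C\sqrt\epsilon$ for smooth test functions, where $C$ depends on the interval, the potential and the test function. Their statement prescribes two moments. Their proof also uses independent components and finite higher moments.

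### 2.3 Proposal: entropy gain of the noise

Let $Y_k=\theta_k-\epsilon g(\theta_k,\omega_k)$, and define the entropy gain of step $k$ by
$$\Delta_k=H(\theta_{k+1})-H(Y_k).$$
This is the mutual information between $\xi_k$ and $\theta_{k+1}$.

**Lemma 1.** Suppose Assumptions 1–3, and let $\theta_0$ have finite entropy and finite second moment. Then the same holds for every $\theta_k$ and $Y_k$, and
$$\sum_{k<K}\Delta_k\le H(\theta_K)-H(\theta_0)+\tfrac43\eta DK .$$

*Proof.* Second moments stay finite by Assumption 1, which bounds the entropies from above. The map $\theta\mapsto\theta-\epsilon g(\theta,\omega)$ is bi-Lipschitz, and its Jacobian determinant is at least $(1-\eta)^D$ almost everywhere. Change variables for fixed $\omega$ and use concavity of entropy. This gives
$$H(Y_k)\ge H(\theta_k)+D\log(1-\eta)\ge H(\theta_k)-\tfrac43\eta D.$$
Also $H(\theta_{k+1})\ge H(Y_k)$. Summing over $k$ finishes the proof. ∎

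## 3 Bayesian sampling by the skewed scheme

In this section we extend (2) to every noise satisfying Assumption 2 and show that the extension is sharp.

### 3.1 Proposal: arbitrary noise

Discrete noise can produce a singular distribution, so we jitter the output. The iteration itself is unchanged.

Let $\tilde z$ be $z$ conditioned on $|z|\le2b$, with mean $m$ and variance $v$. Its zero-bias density (Goldstein and Reinert, 1997) is
$$\kappa(u)=v^{-1}\,\mathbb E[(\tilde z-m)\mathbf 1_{\tilde z>u}].$$
This is a probability density on $[-2b,2b]$. For a two-point law it is uniform between the two points.

For $t\in[0,1]$ set
$$V_t=\Lambda+\zeta+B_t\circ\xi',$$
where $\circ$ is the componentwise product. The four vectors are independent and have i.i.d. components:

- $\Lambda^d$ has the Laplace density $e^{-|u|/(4b)}/(8b)$;
- $\zeta^d$ is a sample from $\kappa$ minus its mean;
- $B_t^d$ is Bernoulli with parameter $t$;
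- $\xi'^d$ is a copy of $z$.

The jitter $V$ is $V_t$ with $t$ uniform on $[0,1]$, drawn independently of the chain. It is centered, and its components have variance at most $37b^2$.

**Theorem 1.** Suppose Assumptions 1–3. Let $\theta_0\sim\mathcal N(x_0,I/L)$ and $R^2=\int\|x-x_0\|^2\,d\pi$. Then for every $K\ge1$,
$$\mathrm{KL}\big(\bar\theta_K+\sqrt{2\epsilon}\,V\,\big\|\,\pi\big)\le\frac{14R^2}{K\epsilon}+64\lambda D+\epsilon\sigma^2 .$$

*Proof.* See Appendix A. ∎

With exact gradients, KL accuracy $\gamma\le1$ therefore takes $O(\mu_4LDR^2/\gamma^2)$ steps. This is the complexity given by (2), multiplied by the kurtosis. Fair coins, which use one random bit per coordinate and step, lose only an absolute constant.

### 3.2 Proposal: noise with a density component

**Theorem 2.** In the setting of Theorem 1, suppose that the law of $z$ has a nonzero absolutely continuous component. Then there is a constant $C$, depending only on that law, such that
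$$\mathrm{KL}(\bar\theta_K\|\pi)\le C\Big(\frac{R^2}{K\epsilon}+\lambda D\Big)+\epsilon\sigma^2 .$$

*Proof.* See Appendix B. ∎

Both theorems pass to the steady state.

**Corollary 1.** Suppose Assumptions 1–3 with $g=\nabla U$. Then (1) has a stationary distribution, and every stationary $\theta_\infty$ satisfies the following.

1. $\mathrm{KL}(\theta_\infty+\sqrt{2\epsilon}\,V\|\pi)\le64\lambda D$.
2. $\mathrm{KL}(\theta_\infty\|\pi)\le C\lambda D$ for noise as in Theorem 2.
3. $W_2(\theta_\infty,\pi)\le20\sqrt{\lambda D/\alpha}$ if $U$ is $\alpha$-strongly convex.

*Proof.* See Appendix C. ∎

Thus two moments alone make the bias per coordinate vanish as $\epsilon L\to0$, uniformly over dimensions and convex potentials.

### 3.3 Effect of skewness and tails

**Theorem 3.** Suppose Assumption 2, with $U=L\|\theta\|^2/2$ and $g=\nabla U$. Let $\eta\to0$.

1. Suppose $\mu_4<\infty$. Let $V'$ be any centered vector, independent of $\theta_\infty$, whose component variances are $O(\epsilon)$. This includes $V'=0$ and $V'=\sqrt{2\epsilon}\,V$. Then
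$$\mathrm{KL}(\theta_\infty+V'\|\pi)\ge\Big(\frac{\mu_3^2}{81e}-o(1)\Big)\eta D .$$
2. Suppose $z$ is symmetric and $P(|z|>u)\asymp u^{-s}$ as $u\to\infty$, where $2<s<4$. Then $\lambda\asymp\eta^{s/2-1}$, and for some $c>0$,
$$\mathrm{KL}(\theta_\infty\|\pi)\ge c\,\lambda D\,(\log(1/\eta))^{-s/2}.$$

*Proof.* See Appendix D. ∎

Two-point laws satisfy $\mu_4=1+\mu_3^2$, and $\mu_3$ can be arbitrarily large. Part 1 therefore shows that no factor of $\mu_4\epsilon LD$ can be improved. Part 2 shows that $\lambda$ is also the correct rate for heavy tails, up to a logarithm. We do not claim sharpness for light-tailed noise with $\mu_3=0$.

### 3.4 Example

**A skewed coin.** The experiments of Yokoi and Sato use $z=\sqrt{3/2}$ with probability $0.4$ and $z=-\sqrt{2/3}$ otherwise. Here $\mu_3^2=1/6$ and $\mu_4=7/6$. For small $\epsilon L$, the worst-case stationary KL bias of the jittered output is of exact order $\epsilon LD$, and is at most $75\epsilon LD$.

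**The jitter cannot be omitted.** Take $D=1$, $U=L\theta^2/2$, fair coins, and $1-\eta=1/\varrho$, where $\varrho$ is the real root of $\varrho^3=\varrho+1$. Then $\lambda=\eta\approx0.245$. The stationary law is a Bernoulli convolution. It is singular because $\varrho$ is a Pisot number (Erdős, 1939), so its KL divergence from $\pi$ is infinite.

**Convexity cannot be omitted.** Let $U=\frac L2(|\theta|-a)^2$ for $|\theta|\ge a/2$, and $U=\frac L4a^2-\frac L2\theta^2$ otherwise. With fair coins and large $a$, the chain never leaves the interval $|\theta-a|\le\sqrt{2\epsilon}/\eta$, so this interval carries a stationary law. The target is symmetric. As $a\to\infty$, the jittered KL bias is therefore at least $\log2-o(1)$, however small $\eta$ is.

## 4 Bayesian interpretation of SGD

In this section we apply the bounds to SGD on a loss $F$,
$$\theta_{k+1}=\theta_k+\epsilon\,(-\nabla F(\theta_k)+\delta_k),\qquad \delta_k=m_1+s\,\xi_k, \tag{3}$$
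where the gradient noise has bias $m_1\in\mathbb R^D$ and scale $s>0$.

### 4.1 Review: SGD as an Itô process

Yokoi and Sato associate (3) with the process $d\theta=(m_1-\nabla F)\,dt+s\sqrt\epsilon\,dw$. Its stationary density is
$$p_\epsilon(\theta)\propto\exp\big(-\beta(F(\theta)-m_1^\top\theta)\big),\qquad\beta=\frac2{\epsilon s^2}.$$
Their formula has an extra factor $1/D$ in the bias term and agrees with this one for $D=1$. Since $p_\epsilon$ changes with $\epsilon$, comparing it with the steady state of (3) calls for a bound that is uniform in the target.

### 4.2 Proposal: the steady state of SGD

**Corollary 2.** Let $F$ be convex with $L$-Lipschitz gradient, and let $p_\epsilon$ be normalizable. Under Assumptions 2 and 3, every stationary $\theta_\infty$ of (3) satisfies
$$\mathrm{KL}(\theta_\infty+\epsilon sV\|p_\epsilon)\le64\lambda D.$$
For noise as in Theorem 2, also $\mathrm{KL}(\theta_\infty\|p_\epsilon)\le C\lambda D$.

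*Proof.* Equation (3) is (1) with $U=\beta(F-m_1^\top\theta)$ and stepsize $\epsilon/\beta$. The product of stepsize and smoothness constant is still $\epsilon L$, and $\sqrt{2\epsilon/\beta}=\epsilon s$. Apply Corollary 1. ∎

The minimum of the loss may be degenerate to any order and need not be unique.

### 4.3 Related work

Cheng et al. (2019, 2020) give Wasserstein bounds for Langevin iterations with non-Gaussian noise. They allow state-dependent noise, which we do not, but they need a contractive drift. Chen et al. (2022) suggested Gibbs limits for SGD at flat minima, and Wang et al. (2026) give a rate conditional on two conjectures. Corollary 2 is unconditional, for losses with a globally Lipschitz gradient. Recent bounds with non-Gaussian gradient errors (Paulin and Whalley, 2026; arXiv:2612.48437) keep the injected noise Gaussian and rely on its smoothing effect.

For quadratic $U$, the steady state is a weighted sum of independent variables. The rate $\mu_4\eta$ is then that of the entropic Berry–Esseen theorem of Bobkov et al. (2014), which is proved with characteristic functions. Corollary 1 obtains this rate for nonlinear recursions.

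Several ingredients of our proof are borrowed. The telescoping of $W_2^2$ and the treatment of the gradient step follow Durmus et al. (2019). Bounding entropy through the Jacobian of the Brenier map goes back to McCann (1997) and Cordero-Erausquin (2002). That a small entropy increment forces near-invariance is familiar from random walks on groups (Kaimanovich and Vershik, 1983). The new step is Lemma 4, which extends the gradient-flow inequality for entropy to arbitrary noise, with an error that Lemma 1 controls.

## 5 Conclusion

The KL guarantee (2) for log-concave sampling survives when Gaussian noise is replaced by any noise with i.i.d. standardized components. The worst-case price is one factor of the kurtosis. Last-iterate bounds, and nonconvex targets satisfying a log-Sobolev inequality, are not covered by our argument.

## Appendix A. Proof of Theorem 1

**Normalization.** Dividing $\theta$ by $\sqrt{2\epsilon}$ leaves KL, $\eta$, $R^2/\epsilon$ and $\epsilon\sigma^2$ unchanged. In Appendices A and B we therefore take $\epsilon=1/2$. Then $L=2\eta$ and $\theta_{k+1}=Y_k+\xi_k$.

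Put $M=\eta^{-1/2}$ and $\tau=\mathbb E[z^2;|z|>M]$. Then $\tau\le\lambda\le1/4$ and $M\ge2b$. By Jensen's inequality,
$$b^2=\mathbb E[z^4;|z|\le M]+\tau M^2\ge(1-\tau)^2+\tau M^2 .$$
This gives $b\ge3/4$, hence $M^2\ge2$, hence $b\ge1$. It follows that $M\ge2$ and $\eta\le1/4$.

**Entropy gain.** Let $W,Z,Z'$ be independent with finite second moments, and let $W$ have finite entropy. Define
$$\Delta(Z\mid W)=H(W+Z)-H(W).$$
This is the mutual information between $Z$ and $W+Z$. It is unchanged by deterministic shifts and has three standard properties.

- **(E1)** $\Delta(Z+Z'\mid W)=\Delta(Z\mid W)+\Delta(Z'\mid W+Z)$.
- **(E2)** $0\le\Delta(Z\mid W+Z')\le\Delta(Z\mid W)$, by data processing.
- **(E3)** If $\mathrm{law}(Z)\ge p\cdot\mathrm{law}(Z')$, then $\Delta(Z\mid W)\ge p\,\Delta(Z'\mid W)$, by concavity of entropy.

Let $e_d$ be the coordinate vectors. For $W$ with density $w$, write $J_d(W)=\int(\partial_dw)^2/w$. This Fisher information does not increase when an independent vector is added.

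Call $W$ *smoothed* if it has an independent summand distributed as $\Lambda$. Its density is then positive, bounded and locally Lipschitz, and
$$w(x+ue_d)\le e^{|u|/(4b)}\,w(x). \tag{4}$$

The first lemma turns entropy gain into regularity.

**Lemma 2.** If $W$ is smoothed, then $J_d(W+\zeta^de_d)\le12\,\Delta(ze_d\mid W)$.

*Proof.* Define
$$w^+(x)=\mathbb E\,w(x-\tilde ze_d),\qquad w^*(x)=\int w(x-ue_d)\kappa(u)\,du,\qquad r=\frac{w(x-\tilde ze_d)}{w^+(x)}.$$
Up to a shift, $w^*$ is the density of $W+\zeta^de_d$. By (4), $r\le e$ and $w^+\le e\,w^*$.

For Lipschitz $f$, Fubini's theorem gives $\mathbb E[(\tilde z-m)f(\tilde z)]=v\int f'\kappa$. Therefore
$$v\,\partial_dw^*=-w^+\,\mathbb E[(\tilde z-m)(r-1)].$$
By Cauchy–Schwarz,
$$\frac{(\partial_dw^*)^2}{w^*}\le\frac ev\,w^+\,\mathbb E(r-1)^2 .$$

The ratio $(r\log r-r+1)/(r-1)^2$ is decreasing in $r$ and equals $(e-1)^{-2}>1/3$ at $r=e$. Also $\mathbb Er=1$ and $\int w^+\,\mathbb E[r\log r]=\Delta(\tilde ze_d\mid W)$. With $p=P(|z|\le2b)$, integration and (E3) give
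$$J_d(W+\zeta^de_d)\le\frac{3e}{v}\Delta(\tilde ze_d\mid W)\le\frac{3e}{pv}\Delta(ze_d\mid W).$$

It remains to bound $pv$. Since $M\ge2b$, the definition of $b$ gives $\mathbb E[z^2;|z|>2b]\le1/4$. Hence $p\ge15/16$ and $|pm|=|\mathbb E[z;|z|>2b]|\le1/8$. So
$$pv=\mathbb E[z^2;|z|\le2b]-\frac{(pm)^2}{p}\ge\frac34-\frac1{60}=\frac{11}{15},$$
and $45e/11<12$. ∎

Next define $z^\circ$ through the truncated Taylor remainder:
$$\mathbb Ef(z^\circ)=\frac2{1-\tau}\,\mathbb E\Big[z^2\mathbf 1_{|z|\le M}\int_0^1(1-u)f(uz)\,du\Big]. \tag{5}$$
Then $\mathbb E(z^\circ)^2\le\frac29b^2$, and so $\mathbb E|z^\circ|\le b/2$.

Let $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_{L^2}$ for densities $P,Q$. We use the standard comparison (see Birgé and Massart, 1998)
$$\mathsf h^2(P,Q)\le\mathrm{KL}(P\|Q)\le\big(2+\log\sup(P/Q)\big)\,\mathsf h^2(P,Q). \tag{6}$$
The upper bound follows from $r\log r-r+1\le(2+\log^+r)(\sqrt r-1)^2$.

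**Lemma 3.** Let $W$ be smoothed, with density $q$. Put $q_a=q(\cdot-ae_d)$ and $q^\circ=\mathbb E\,q_{z^\circ}$. For $a=B_t^dz$,
$$\mathbb E\,\mathrm{KL}(q_a\|q^\circ)\le\tfrac32b^2J_d(W)+\tfrac16\tau .$$

*Proof.* By (4) and Jensen's inequality, $q^\circ\ge e^{-1/8}q$. Hence
$$\log\frac{q_a}{q^\circ}\le\frac{|a|}{4b}+\frac18 .$$
For $|a|>M\ge2$ the right side is at most $a^2/6$. These values of $a$ contribute at most $\tau/6$.

For the other values, use $\mathsf h^2(q_a,q_u)\le(a-u)^2J_d(W)/4$. Convexity of $\mathsf h^2$ and (6) give
$$\mathrm{KL}(q_a\|q^\circ)\le\Big(\frac{17}8+\frac{|a|}{4b}\Big)\Big(a^2+\frac29b^2\Big)\frac{J_d(W)}2 .$$
We have $\mathbb E|a|\le1$ and $\mathbb Ea^2\le1$, and Cauchy–Schwarz gives $\mathbb E[|a|^3;|a|\le M]\le b$. The product of the two brackets therefore has expectation at most $\frac{19}8\cdot\frac{11}9b^2<3b^2$ on $\{|a|\le M\}$. ∎

Let $N=\xi+\Lambda+\zeta$ be independent of the chain, where $\xi$ is a fresh copy of the noise. Define
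$$\Phi_k=W_2^2(\theta_k+N,\pi),\qquad \rho_{k,t}=\mathrm{law}(Y_k+N+B_t\circ\xi').$$
Then $W_2^2(\rho_{k,1},\pi)=\Phi_{k+1}$. Since $Y_k+\xi$ has the law of $\theta_{k+1}$, we also have
$$\rho_{k,t}=\mathrm{law}(\theta_{k+1}+V_t). \tag{7}$$

Write $\xi^{<d}=\sum_{j<d}\xi^je_j$. Monotonicity of $J_d$, Lemma 2, (E2) and (E1) give
$$\sum_dJ_d(Y_k+N)\le\sum_dJ_d(Y_k+\xi^{<d}+\Lambda+\zeta^de_d)\le12\sum_d\Delta(\xi^de_d\mid Y_k+\xi^{<d})=12\Delta_k. \tag{8}$$

We need the following facts of Brenier and McCann (Villani, 2003, Theorems 2.12 and 4.8). Let $\rho$ and $\pi$ be positive densities with finite second moments. Then there is a finite convex function $\phi\in L^1(\rho)$ such that:

- $\nabla\phi$ transports $\rho$ to $\pi$;
- $\|x\|^2-2\phi$ is an optimal Kantorovich potential for $W_2^2$;
- $\rho=\pi(\nabla\phi)\det\nabla^2\phi$ almost everywhere, where $\nabla^2\phi=(\phi_{ij})$ is the Alexandrov Hessian.

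When both entropies are finite, it follows that
$$\int\rho\,\log\det\nabla^2\phi=H(\pi)-H(\rho). \tag{9}$$

**Lemma 4 (noise step).**
$$\int_0^1\big(H(\pi)-H(\rho_{k,t})\big)\,dt\le W_2^2(\rho_{k,0},\pi)-\Phi_{k+1}+18b^2\Delta_k+\tfrac32\tau D .$$

*Proof.* Drop the index $k$ and put $G(t)=W_2^2(\rho_t,\pi)$. The law $\rho_t$ is a mixture of $2^D$ fixed laws, with weights that are polynomial in $t$ and positive on $(0,1)$. The function $W_2^2(\cdot,\pi)$ is continuous and convex in these weights. So $G$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$.

Fix $t\in(0,1)$ where $G$ is differentiable, and let $\phi$ be the potential from $\rho_t$ to $\pi$. It is integrable under each of the $2^D$ laws. By Kantorovich duality, for all $t'$,
$$G(t')\ge G(t)+\int(\|x\|^2-2\phi)\,d(\rho_{t'}-\rho_t).$$
Equality holds at $t'=t$, so the two sides have the same derivative there. With $Z_d=Y+N+\sum_{j\ne d}B_t^j\xi'^je_j$, this reads
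$$G'(t)=D-2\sum_d\mathbb E\big[\phi(Z_d+ze_d)-\phi(Z_d)\big].$$

A convex function $f$ on $\mathbb R$, with almost-everywhere second derivative $f''$, satisfies
$$f(a)-f(0)-af'_+(0)\ge a^2\int_0^1(1-u)f''(ua)\,du\ge0 .$$
Apply this to $f(a)=\phi(Z_d+ae_d)$ and average over $a=z$. The linear term vanishes because $\mathbb Ez=0$. Discarding the part $|z|>M$ and using (5), we obtain
$$2\,\mathbb E\big[\phi(Z_d+ze_d)-\phi(Z_d)\big]\ge(1-\tau)\int\phi_{dd}\,q_d^\circ,$$
where $q_d^\circ$ is the density of $Z_d+z^\circ e_d$.

Put $r_d=(1-\tau)q_d^\circ/\rho_t$. The inequality $u\ge1+\log u$ and Hadamard's determinant inequality give
$$\sum_dr_d\,\phi_{dd}\ge D+\sum_d\log r_d+\log\det\nabla^2\phi .$$
Integrating against $\rho_t$ and using (9),
$$H(\pi)-H(\rho_t)\le-G'(t)-D\log(1-\tau)+\sum_d\mathrm{KL}(\rho_t\|q_d^\circ).$$

Now $\rho_t$ is the law of $Z_d+B_t^dz\,e_d$, and $J_d(Z_d)\le J_d(Y+N)$. By convexity of KL, Lemma 3 and (8), the last sum is at most $18b^2\Delta_k+\tau D/6$. Finally $-\log(1-\tau)\le\frac43\tau$. Integrate over $t$. ∎

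**Lemma 5 (gradient step).** For every $t\in[0,1]$,
$$\int U\,d\rho_{k,t}-\int U\,d\pi\le\Phi_k-W_2^2(\rho_{k,0},\pi)+38\lambda D+\tfrac12\sigma^2 .$$

*Proof.* Write $g=g(\theta_k,\omega_k)$ and $\bar g=\nabla U(\theta_k)$. Couple $X\sim\pi$ optimally with $\theta_k+N$, independently of $\omega_k$. Then
$$W_2^2(\rho_{k,0},\pi)\le\Phi_k-\mathbb E[\bar g^\top(\theta_k+N-X)]+\tfrac14\mathbb E\|g\|^2 .$$
The vector $N$ is centered and independent of $\theta_k$, so $\mathbb E[\bar g^\top N]=0$. By convexity of $U$,
$$\mathbb EU(\theta_k)-\int U\,d\pi\le\Phi_k-W_2^2(\rho_{k,0},\pi)+\tfrac14\mathbb E\|g\|^2 .$$

The components of $N+B_t\circ\xi'$ are centered, with variance at most $38b^2$. Smoothness of $U$, with $L=2\eta$, gives
$$\int U\,d\rho_{k,t}\le\mathbb EU(\theta_k)-\tfrac12\mathbb E\|\bar g\|^2+\tfrac\eta4\mathbb E\|g\|^2+38\eta b^2D .$$
Add the last two inequalities and use $\mathbb E\|g\|^2\le\mathbb E\|\bar g\|^2+\sigma^2$. ∎

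**Completion of the proof.** We have $\mathrm{KL}(\rho\|\pi)=\int U\,d(\rho-\pi)+H(\pi)-H(\rho)$. Lemmas 4 and 5 therefore give
$$\int_0^1\mathrm{KL}(\rho_{k,t}\|\pi)\,dt\le\Phi_k-\Phi_{k+1}+18b^2\Delta_k+40\lambda D+\tfrac12\sigma^2. \tag{10}$$
Average over $k<K$. By (7), convexity of KL and Lemma 1,
$$\mathrm{KL}(\bar\theta_K+V\|\pi)\le\frac{\Phi_0-\Phi_K+18b^2\big(H(\theta_K)-H(\theta_0)\big)}K+64\lambda D+\tfrac12\sigma^2. \tag{11}$$
So far, $\theta_0$ has only needed finite entropy and finite second moment.

It remains to bound the numerator. Let $\bar x$ be the mean of $\pi$. Integration by parts gives
$$D=\int(x-\bar x)^\top\big(\nabla U(x)-\nabla U(\bar x)\big)\,d\pi\le LR^2,$$
so $b^2D\le2\lambda R^2\le R^2/2$.

Let $H_*$ be the entropy of $\mathcal N(x_0,I/L)$. The covariance of $\theta_K$ has trace at most $\mathbb E\|\theta_K+N-x_0\|^2\le2(\Phi_K+R^2)$. Since Gaussians maximize entropy,
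$$H(\theta_K)-H_*\le\frac D2\log\frac{2L(\Phi_K+R^2)}D .$$
For $A\ge18$, the inequality $\log u\le2u/A+\log(A/2)-1$ now yields
$$Ab^2\big(H(\theta_K)-H_*\big)\le\Phi_K+R^2+\frac A4\Big(\log\frac A2-1\Big)R^2. \tag{12}$$
For $A=18$ the right side is at most $\Phi_K+7R^2$.

For the Gaussian start, $H(\theta_0)=H_*$, and the independent coupling gives $\Phi_0\le R^2+D/L+37b^2D\le21R^2$. The numerator in (11) is thus at most $28R^2=14R^2/\epsilon$. ∎

## Appendix B. Proof of Theorem 2

Here $C$ denotes constants that depend only on the law of $z$. We show that the jitter adds not much more entropy than the noise does.

**Lemma 6.** For every $W$ with finite entropy and finite second moment,
$$\Delta\big((\Lambda^d+\zeta^d)e_d\mid W\big)\le Cb^2\,\Delta(ze_d\mid W).$$

*Proof.* We omit $e_d$ from the notation and let $S_h$ be uniform on $[0,h]$.

The law of $z$ dominates $f(u)\,du$ for some bounded, nonzero $f\ge0$. The function $f*f$ is continuous and nonzero. So the law of the sum of two copies of $z$ dominates a positive multiple of the uniform law on an interval of some length $\ell$. By (E1)–(E3),
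$$\Delta(S_\ell\mid W)\le C\,\Delta(z\mid W).$$

By the local limit theorem for bounded densities, there is an absolute $n_0$ with the following property. For $n\ge n_0$, the law of the sum of $n$ copies of $S_\ell$ dominates $1/4$ times the uniform law on an interval of length $\ell\sqrt n$. Take $n=\max(n_0,\lceil b^2/\ell^2\rceil)$ and $2h=\ell\sqrt n$. Then $1/2\le h/b\le C$, and (E1)–(E3) give
$$\Theta:=\Delta(S_{2h}\mid W)\le4n\,\Delta(S_\ell\mid W)\le Cb^2\Delta(z\mid W).$$

Let $P_j$ be the density of $W+S_h+jh$, and let $Q=(P_0+P_1)/2$. The variable $S_{2h}$ is the sum of $S_h$ and $h$ times a fair bit. By (E1),
$$\Theta=\Delta(S_h\mid W)+\tfrac12\mathrm{KL}(P_0\|Q)+\tfrac12\mathrm{KL}(P_1\|Q).$$
Hence $\Delta(S_h\mid W)\le\Theta$. By (6) and the triangle inequality, $\mathsf h^2(P_0,P_1)\le4\Theta$, and therefore $\mathsf h^2(P_i,P_j)\le4(i-j)^2\Theta$.

Let $I$ be an independent copy of $\lfloor\Lambda^d/h\rfloor$. Put $p_j=P(I=j)$ and $\bar P=\sum_jp_jP_j$. Since $P_j/\bar P\le1/p_j$, inequality (6) and convexity of $\mathsf h^2$ give
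$$\Delta(hI\mid W+S_h)=\sum_jp_j\,\mathrm{KL}(P_j\|\bar P)\le4\Theta\sum_{i,j}p_ip_j\Big(2+\log\frac1{p_j}\Big)(i-j)^2\le C\Theta .$$
The last step holds because $p_j$ decays geometrically in both directions, with ratio $e^{-h/(4b)}\le e^{-1/8}$. By (E1), $\Delta(S_h+hI\mid W)\le C\Theta$.

Finally, $|\zeta^d|\le4b$, so the density of $\Lambda^d+\zeta^d$ is at most $e$ times that of $\Lambda^d$. This in turn is at most $e^{h/(4b)}$ times the density of $S_h+hI$. Apply (E3). ∎

Since $V_t$ is centered, Jensen's inequality gives $\mathbb EU(\theta_{k+1})\le\int U\,d\rho_{k,t}$. Hence
$$\mathrm{KL}(\theta_{k+1}\|\pi)\le\mathrm{KL}(\rho_{k,t}\|\pi)+\Delta(\Lambda+\zeta\mid Y_k+\xi)+\Delta(B_t\circ\xi'\mid Y_k+N).$$

By (E1), (E2) and Lemma 6, the first entropy gain is at most
$$\sum_d\Delta\big((\Lambda^d+\zeta^d)e_d\mid Y_k+\xi^{<d}\big)\le Cb^2\Delta_k .$$

The second gain is at most $\sum_d\Delta(B_t^dz\,e_d\mid Y_k+N)$. A mutual information is at most the average KL divergence of the conditional laws from any fixed law. So Lemma 3 and (8) bound this sum by $18b^2\Delta_k+\tau D/6$.

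Combining these bounds with (10), we find $A\ge18$, depending only on the law of $z$, such that
$$\mathrm{KL}(\theta_{k+1}\|\pi)\le\Phi_k-\Phi_{k+1}+Ab^2\Delta_k+41\lambda D+\tfrac12\sigma^2. \tag{13}$$
Average over $k<K$ and apply Lemma 1, inequality (12) and $\Phi_0\le21R^2$. ∎

## Appendix C. Proof of Corollary 1

By Theorem 1, the laws of $\bar\theta_K+\sqrt{2\epsilon}\,V$ have bounded KL divergence from $\pi$. They are therefore tight, and so are the laws of $\bar\theta_K$. The chain is Feller, so every weak limit point of the latter is stationary.

Now let $\theta_0$ have any stationary law. With an independent standard Gaussian vector $\Gamma$, set
$$\theta_0^{(n)}=\theta_0\mathbf 1_{\|\theta_0\|\le n}+\Gamma/n,$$
and run both chains with the same noise. The map $\theta\mapsto\theta-\epsilon\nabla U(\theta)$ is nonexpansive, so
$$\sup_k\|\theta_k^{(n)}-\theta_k\|\le\|\theta^{(n)}_0-\theta_0\|\to0\quad\text{almost surely.}$$
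Thus $\bar\theta^{(n)}_{K_n}$ converges in law to $\theta_0$ for every sequence $(K_n)$.

Each $\theta_0^{(n)}$ has finite entropy and finite second moment. By (12), the numerator in (11) is bounded above by a number $c_n\ge0$ that does not depend on $K$. Choose $K_n$ with $c_n/K_n\to0$. Weak lower semicontinuity of KL proves part 1. The same argument with (13) proves part 2.

For part 3, use Talagrand's inequality $W_2^2(\cdot,\pi)\le\frac2\alpha\mathrm{KL}(\cdot\|\pi)$ (Otto and Villani, 2000). The jitter satisfies $2\epsilon\,\mathbb E\|V\|^2\le74\lambda D/L\le74\lambda D/\alpha$. The triangle inequality and $\sqrt{128}+\sqrt{74}<20$ finish the proof. ∎

## Appendix D. Proof of Theorem 3

Rescale so that $L=1$. Then $\pi$ is standard Gaussian, and each component of $\theta_\infty$ has the law of
$$X=\sum_{j\ge0}a_jz_j,\qquad a_j=\sqrt{2\eta}\,(1-\eta)^j,$$
where the $z_j$ are independent copies of $z$. Because $\pi$ is a product measure, the KL divergence is at least the sum of the marginal divergences. It suffices to treat one component.

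**Part 1.** As $u\to0$, we have $\log\mathbb Ee^{iuz}=-u^2/2-i\mu_3u^3/6+O(u^4)$. Summing over $u=a_j$ gives
$$\log\mathbb Ee^{iX}=-\frac12-\frac{i\mu_3\sqrt{2\eta}}9+O(\eta),\qquad\text{so}\qquad \mathbb E\sin X=-\frac{\mu_3\sqrt{2\eta}}{9\sqrt e}+O(\eta).$$
An independent centered summand of variance $O(\eta)$ changes this expectation by $O(\eta)$. Under $\pi$ the sine has mean zero. By Pinsker's inequality, the marginal divergence is at least half the squared difference of the means. This is $(\mu_3^2/(81e)-o(1))\,\eta$.

**Part 2.** Integrating the tail gives $\lambda\asymp\eta^{s/2-1}$. Let $r=2\sqrt{\log(1/\eta)}$. For $j\le1/\eta$ we have $a_j\ge\sqrt\eta/4$. Lévy's inequality for symmetric summands gives
$$p:=P(|X|>r)\ge\tfrac12P\big(\max_j|a_jz_j|>r\big)\ge c\,\eta^{s/2-1}r^{-s}.$$
The Gaussian probability of the same event is at most $2\eta^2$. By data processing, the marginal divergence is at least $p\,(\log(p/(2\eta^2))-1)$, which exceeds $p$ for small $\eta$. ∎
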